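# A Short Proof of Detailed Balance for Metropolis-Hastings With Group Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Shariff, György and Szepesvári (2015) found the acceptance probability for a Metropolis-Hastings (MH) algorithm that proposes states by applying a random element of a locally compact group. Their correctness proof transports the proposal to the space of pairs of states and computes a Radon-Nikodym derivative there. We prove the same theorem by three substitutions in one integral, one for each correction in the acceptance formula. Beyond the definitions, the argument uses only Tonelli's theorem and the inversion formula for Haar measure. It covers non-unimodular groups, actions with nontrivial isotropy subgroups, and spaces that are not second countable. The companion theorem on mixtures follows by summation, with one of its original assumptions removed.

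## 1 INTRODUCTION

The MH algorithm (Metropolis et al., 1953; Hastings, 1970) has a familiar correctness proof when the target and the proposal have densities with respect to a single measure. The density of an accepted move from $w$ to $v$ is

$$\min\{p(w)\,q(v\mid w),\ p(v)\,q(w\mid v)\},$$

and this is symmetric in $w$ and $v$.

Shariff et al. (2015), motivated by simultaneous localization and mapping, considered proposals of the form $gw$, where $g$ is a random element of a group acting on the state space. Such a proposal stays in the orbit of $w$, which is often a null set, so the familiar proof does not apply as it stands. Their main theorem says that three corrections to the acceptance ratio restore detailed balance. The first accounts for the change of volume caused by $g$, and the second for the difference between left and right Haar measure. The third averages the proposal density over all group elements that produce the same move. Their proof uses quotient spaces, quotient measures, densities of push-forward measures, and Tierney's (1998) characterization of reversible MH kernels.

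We show that none of these is needed. The acceptance probability is the same for all group elements that produce a given move. The proposal density can therefore be averaged at the very start, inside the integral that gives the probability of an accepted move. The integrand then becomes a minimum of two terms, as above, and reversing the move exchanges them.

Section 2 explains the idea in a finite setting and reviews earlier work. Section 3 states the algorithms and the theorems. Section 4 compares the proofs, and Section 5 concludes. The complete proofs follow the references.

## 2 MOTIVATION AND PROBLEM STATEMENT

Let the integers modulo 4 act on $\{0,1\}$ by addition modulo 2. Take the uniform target, and always propose the group element $1$, which flips the state. One valid acceptance rule compares the probability of proposing $g$ with that of proposing its inverse. Here the inverse is $3$, which is never proposed, so this rule rejects every move.

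The elements $1$ and $3$ have the same effect, however. Averaging the proposal probabilities $q$ over elements with the same effect gives $q'(1)=q'(3)=1/2$, and the rule based on $q'$ accepts every move. This is the rule of Shariff et al. What needs justification is that it *samples* from $q$ but *accepts* according to $q'$.

For a finite group acting on a finite set, the justification is brief. The probability of an accepted move from a set $A$ to a set $B$ is a sum over pairs $(w,g)$ with $w\in A$ and $gw\in B$. Elements with the same effect on $w$ are accepted with the same probability, so replacing $q$ by $q'$ leaves the sum unchanged. The term indexed by $(w,g)$ is then

$$\min\{p(w)\,q'(g\mid w),\ p(gw)\,q'(g^{-1}\mid gw)\}.$$

This is also the term indexed by $(gw,g^{-1})$ in the sum from $B$ to $A$. Our aim is to prove the general theorem in the same two steps.

Group moves were used in Gibbs sampling by Liu and Wu (1999) and Liu and Sabatti (2000). Pairing each move with its reverse goes back at least to Green (1995) and Tierney (1998). It is the basis of involutive MCMC (Andrieu et al., 2020; Glatt-Holtz et al., 2020; Neklyudov et al., 2020), which Cornish and Wang (2026) have recast in categorical terms. Van Iersel et al. (2026) use the same pairing on finite quotient spaces. Outside MCMC, Gentner and Last (2009) prove related transport identities for proper actions of second countable groups.

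The closest work is that of Shariff et al. themselves, also the subject of the thesis of Shariff (2015). We know of no other proof of their theorem, and our comparisons refer to the conference paper. Three ingredients below already appear there, and we prove each again: the change of variables $(w,g)\mapsto(gw,g^{-1})$, the constancy of $q'$ on cosets, and the triviality of positive characters on isotropy subgroups. Averaging over a compact subgroup is a standard device, as is treating a mixture one component at a time (Green, 1995; Geyer, 2003). Our contribution is to apply the averaging to the accepted moves directly, which makes the rest of the original construction unnecessary.

## 3 METROPOLIS-HASTINGS WITH GROUP MOVES

A transition kernel $Q$ on a space $W$ is in *detailed balance* with a probability distribution $P$ if

$$\int_A Q(B\mid w)\,P(dw)=\int_B Q(A\mid w)\,P(dw)\qquad\text{for all Borel }A,B\subset W. \tag{1}$$

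We adopt the setting of Shariff et al. (2015) throughout. The topological assumptions are collected in Section 3.3.

### 3.1 Moves From One Group

Let a topological group $G$ act continuously on $W$. Let $\mu$ be a left Haar measure on $G$, and let $\lambda$ be a relatively invariant Radon measure on $W$. Thus

$$\mu(gH)=\mu(H),\qquad \mu(Hg)=\Delta(g)\,\mu(H),\qquad \lambda(gV)=\chi(g)\,\lambda(V),$$

where $\Delta$ and $\chi$ are continuous homomorphisms from $G$ to the multiplicative group of positive reals. The target and the proposal distribution on $G$ are

$$P(dw)=p(w)\,\lambda(dw),\qquad Q_G(dg\mid w)=q(g\mid w)\,\mu(dg).$$

The isotropy subgroup $G_w:=\{h\in G\mid hw=w\}$ will be compact. Write $\beta_w$ for its Haar probability measure, and put

$$q'(g\mid w):=\int_{G_w}q(gh\mid w)\,\beta_w(dh).$$

As in the original paper, which integrates them as densities, $p$, $q$ and $q'$ are understood to be measurable, the last two jointly in $(w,g)$.

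**Procedure 1.** From the state $w$:

1. Draw $g$ from $Q_G(\,\cdot\mid w)$.
2. Form the ratio
$$\alpha(w,g):=\frac{\chi(g)\,p(gw)\,q'(g^{-1}\mid gw)}{\Delta(g)\,p(w)\,q'(g\mid w)}.$$
3. Move to $gw$ with probability $\min\{1,\alpha(w,g)\}$, and otherwise stay at $w$.

We take $0\cdot\infty=0$, and set $\alpha=0$ when its denominator is zero or infinite. Remark 1 shows that such denominators occur with probability zero.

### 3.2 Mixtures of Several Groups

Now let $G_1,\dots,G_n$ act on $W$, with $\lambda$ relatively invariant under each. Each group has its own $\mu_i$, $\Delta_i$, $\chi_i$, $q_i$ and $q_i'$. Let $a(i\mid w)>0$ be measurable weights that sum to one over $i$.

**Procedure 2.** From the state $w$:

1. Draw $i$ from $a(\,\cdot\mid w)$, and then $g\in G_i$ from $q_i(g\mid w)\,\mu_i(dg)$.
2. Form the ratio
$$\alpha_i(w,g):=\frac{\chi_i(g)\,a(i\mid gw)\,p(gw)\,q_i'(g^{-1}\mid gw)}{\Delta_i(g)\,a(i\mid w)\,p(w)\,q_i'(g\mid w)}.$$
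3. Move to $gw$ with probability $\min\{1,\alpha_i(w,g)\}$, and otherwise stay at $w$.

### 3.3 Correctness

We use the first two assumptions of Shariff et al.

**Assumption 1.** *Each of $W$, $G$ and $G_i$ is a locally compact Hausdorff space.*

**Assumption 2.** *Each action is proper: for every compact $K\subset W\times W$, the set $\{(w,g)\mid (w,gw)\in K\}$ is compact.*

Taking $K=\{(w,w)\}$ shows that $G_w$ is compact. The following is their main theorem.

**Theorem 1** (Shariff et al., 2015, Theorem 1). *Under Assumptions 1 and 2, the kernel of Procedure 1 is in detailed balance with $P$.*

For mixtures they impose a third assumption. It places the $G_i$ inside a common group, and requires that the moves shared by any two of them have probability zero under one of the two proposals. Our proof does not use it.

**Theorem 2** (cf. Shariff et al., 2015, Theorem 2). *Under Assumptions 1 and 2, the kernel of Procedure 2 is in detailed balance with $P$, however the groups overlap.*

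## 4 COMPARISON OF THE PROOFS

The original proof identifies $\alpha$ as a Radon-Nikodym derivative between two measures on the set $E=\{(w,gw)\}\subset W\times W$. Most of its length goes into constructing their densities. Our proof stays on $W\times G$, where the densities are given. Table 1 lists what this saves.

**Table 1: Stages of the original proof and their replacements.**

| Shariff et al. (2015) | Present proof |
|---|---|
| Show that $W\times G\to E$ is a quotient map and that reversal descends to $E$ | Not needed |
| Use quotient measures on $G/G_w$ to find push-forward densities | Substitute $gh$ for $g$ and average over $h$ |
| Change variables by $(w,g)\mapsto(gw,g^{-1})$ | Retained |
| Carry $\beta_w$ to $\beta_{gw}$ by conjugation, using uniqueness and inversion invariance | Not needed |
| Separate the singular and absolutely continuous parts and apply Tierney's two results | Symmetry of the minimum |
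| Make the components of a mixture disjoint, using a third assumption | Sum over the components |

One could instead start from involutive MCMC. Applied to the given proposal and the involution $(w,g)\mapsto(gw,g^{-1})$, that theory justifies the ratio with $q$ in place of $q'$. As the example of Section 2 shows, this is a different algorithm. To reach Procedure 1, one would still need the averaging in Step 1 of our proof and the change of variables in Step 2. With those in hand, the general results (Andrieu et al., 2020, Theorem 3 and Propositions 1 and 2) would replace only the one-line identity (7).

## 5 CONCLUSIONS

Each correction in the acceptance ratio corresponds to one substitution. The average $q'$ comes from $g\mapsto gh$, the factor $\chi$ from $w\mapsto gw$, and the factor $\Delta$ from $g\mapsto g^{-1}$. After these substitutions, the classical proof of detailed balance applies to group moves and to their mixtures. As in the original work, convergence of the chain is a separate question that depends on irreducibility and aperiodicity.

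## SUPPLEMENTARY MATERIAL — PROOFS

For nonnegative Borel functions $f$ on $W$ and on $G$, respectively,

$$\int \chi(g)\,f(gw)\,\lambda(dw)=\int f\,d\lambda,\qquad \int \Delta(g)^{-1}f(g^{-1})\,\mu(dg)=\int f\,d\mu. \tag{2}$$

The first identity is the definition of $\chi$ in integral form. The second is the inversion formula for Haar measure (Folland, 1995, Section 2.4).

We also use Tonelli's theorem for Radon measures on locally compact Hausdorff spaces: if a nonnegative Borel function on the product vanishes outside a compact set, then its two iterated integrals exist and agree (Folland, 1999, Section 7.4).

### Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $\varphi:=\chi/\Delta$ and $r(w,g):=p(w)\,q'(g\mid w)$, so that

$$\alpha(w,g)=\frac{\varphi(g)\,r(gw,g^{-1})}{r(w,g)}.$$

Rejections contribute the same amount to both sides of (1), namely the probability of starting in $A\cap B$ and rejecting. So we must show that

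$$J(A,B):=\int_A p(w)\int_G \mathbb 1_B(gw)\,\min\{1,\alpha(w,g)\}\,q(g\mid w)\,\mu(dg)\,\lambda(dw) \tag{3}$$

is symmetric in $A$ and $B$. It suffices to take $A$ and $B$ relatively compact (Remark 2). By Assumption 2, every integrand below then vanishes outside a compact set, so Tonelli's theorem applies.

*Step 1: replace $q$ by $q'$.* Fix $w$, let $f(g):=\mathbb 1_B(gw)\min\{1,\alpha(w,g)\}$, and let $h\in G_w$. We make two observations.

- We have $\chi(h)=\Delta(h)=1$, because $G_w$ is compact and the only compact subgroup of the positive reals is $\{1\}$.
- For any state $v$, the value $q'(k\mid v)$ depends on $k$ only through $kv$. Indeed, $k'v=kv$ means $k'\in kG_v$, and $\beta_v$ is left invariant.

Both $g$ and $gh$ send $w$ to $gw$, and both of their inverses send $gw$ to $w$. Replacing $g$ by $gh$ therefore changes no factor of $\alpha(w,g)$, and so $f(gh)=f(g)$. This substitution also preserves $\mu$, since $\Delta(h)=1$. Hence $\int f(g)\,q(g\mid w)\,\mu(dg)=\int f(g)\,q(gh\mid w)\,\mu(dg)$, and averaging over $h$ with respect to $\beta_w$ gives

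$$\int f(g)\,q(g\mid w)\,\mu(dg)=\int f(g)\,q'(g\mid w)\,\mu(dg). \tag{4}$$

Insert (4) into (3) and take the factor $r(w,g)$ inside the minimum (see Remark 1 for infinite values). This gives $J(A,B)=\iint F_{A,B}\,d\lambda\,d\mu$, where

$$F_{A,B}(w,g):=\mathbb 1_A(w)\,\mathbb 1_B(gw)\,\min\{r(w,g),\ \varphi(g)\,r(gw,g^{-1})\}. \tag{5}$$

*Step 2: reverse the move.* For any Borel $F\ge0$ with compact support, the two identities in (2) give in turn

$$\iint\varphi(g)\,F(gw,g^{-1})\,\lambda(dw)\,\mu(dg)=\iint\Delta(g)^{-1}F(w,g^{-1})\,\lambda(dw)\,\mu(dg)=\iint F\,d\lambda\,d\mu. \tag{6}$$

Since $\varphi(g)\,\varphi(g^{-1})=1$, definition (5) shows that

$$\varphi(g)\,F_{B,A}(gw,g^{-1})=F_{A,B}(w,g). \tag{7}$$

Taking $F=F_{B,A}$ in (6) yields $J(A,B)=J(B,A)$. ∎

*Proof of Theorem 2.* Rejections again contribute equally to both sides of (1). The accepted moves that use $G_i$ contribute the integral (3) for $G_i$ and $q_i$, with $p(w)$ replaced by $a(i\mid w)\,p(w)$ throughout. Steps 1 and 2 never used the normalization of $p$. Each contribution is therefore symmetric in $A$ and $B$, and so is their sum. ∎

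### Remarks on the Conventions

**Remark 1 (degenerate ratios).** The passage to (5) is valid pointwise whenever $r(w,g)<\infty$, including when $r(w,g)=0$. Identity (4) also holds, by the same proof, for $f(g)=\mathbb 1_B(gw)$. Its left side is then at most one, so $q'(g\mid w)$ is finite for $\mu$-almost every $g$ with $gw\in B$. Infinite values therefore do not affect the integrals.

Applying (4) to the indicator of $\{g\mid gw\in B,\ q'(g\mid w)\in\{0,\infty\}\}$ now shows that this set is proposed with probability zero. Since $p(w)>0$ for $P$-almost every $w$, the value assigned to a degenerate ratio does not matter.

**Remark 2 (relatively compact sets suffice).** Shariff et al. identify two measures when they agree on continuous functions of compact support. For that notion of equality, relatively compact rectangles are enough. If $W$ is $\sigma$-compact, monotone convergence also gives (1) for all Borel sets.

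The same monotone convergence argument works for general $W$, because a transition started from $P$ almost surely begins and ends in a fixed $\sigma$-compact set. To see this, note that $\{p>0\}$ is $\sigma$-finite. By the regularity of $\lambda$, it lies in an open $\sigma$-finite set $U$, and $U$ contains a $\sigma$-compact set $S$ with $\lambda(U\setminus S)=0$. By Assumption 2, the set $C:=\{g\mid S\cap g^{-1}S\ne\emptyset\}$ is $\sigma$-compact.

Almost surely, the starting state $w$ lies in $S$ and in the support of $\lambda$. If $g$ is accepted, then $p(gw)>0$, so $U\cap g^{-1}U$ is a neighbourhood of $w$ and has positive measure. It differs from $S\cap g^{-1}S$ by a null set, so $g\in C$. Both states therefore lie in the $\sigma$-compact set $S\cup CS$. For Procedure 2, take the union of these sets over the $n$ groups.

**Remark 3 (measurability).** The proofs are written for Borel densities. They apply equally if $q$ and $q'$ are measurable only for the completion of the Radon product $\lambda\otimes\mu$ on compact sets. Applied to indicators, (6) shows that $(w,g)\mapsto(gw,g^{-1})$ preserves relatively compact null sets, so (6) extends to the completion. Step 1 is then carried out for almost every $w$.
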